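# Non-Stationary Bandit Convex Optimization: The Price of Revealing One of the Two Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-point feedback allows dynamic regret $\mathcal O(\sqrt{dTK})$ in dimension $d$ over $T$ rounds, against comparators with $K\ge1$ constant segments or with path variation $K$. The algorithms that attain this rate hide both points from the adversary. We ask what happens when one point is public. Put $n=T/K$. For $K$ segments, we show that the minimax regret is $\widetilde\Theta(K\min\{n,\ d\sqrt n,\ d^{5/2}+\sqrt{dn}\})$. For path variation $K$, the last entry acquires a further term $d^{4/3}n^{1/3}$. Our bounds for this case match up to logarithms unless $d^3<n<d^{17/4}$, where they differ by at most $\widetilde{\mathcal O}(d^{1/10})$. Thus the usual rate returns at $n\approx d^4$ for switching comparators, but only at $n\approx d^5$ for drifting ones.

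## 1 Introduction

We consider bandit convex optimization (BCO) with two evaluations per round, in an environment that changes over time and reacts to the learner. One evaluation may come from a deployed configuration, which users can see and respond to, and the other from a private test. We model this by a game on the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. In round $t$:

1. The learner announces a decision $y^t\in\mathbb B$.
2. Knowing $y^t$ and the past, the adversary secretly picks a convex $1$-Lipschitz loss $f_t$ and a comparator $u^t\in\mathbb B$.
3. The learner picks a probe $x^t\in\mathbb B$ and observes $f_t(y^t)$ and $f_t(x^t)$.

Both players may randomize. Performance is measured by the *dynamic regret*

$$\mathrm{Reg}_T\triangleq\mathbb E\sum_{t=1}^T\big(f_t(y^t)-f_t(u^t)\big).$$

For $1\le K\le T$, let $\mathfrak R_T^{\rm sw}(K)$ be the minimax regret when the expected number of constant segments of $(u^t)$ is at most $K$. Static regret is the case $K=1$. Let $\mathfrak R_T^{\rm path}(K)$ be the minimax regret when the path variation $\mathcal P_T=\sum_{t<T}|u^{t+1}-u^t|$ has expectation at most $K$.

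With full information, announcing the decision is harmless, and the optimal rate is $\sqrt{TK}$ (Zinkevich, 2003; Zhang et al., 2018). With two hidden points, Zhao et al. (2021) obtained $\mathcal O(d\sqrt{TK})$. He, Jiang and Zhang (2025) improved this to the optimal $\mathcal O(\sqrt{dTK})$ by using the second moment of a symmetric difference, as Shamir (2017) did for static regret. At the other extreme, Agarwal et al. (2010) handled an adversary who sees all current points, using $d+1$ evaluations of smooth losses.

The improvement of He et al. depends on randomizing both points. If one point is public, the adversary can place a kink on it, and the second moment of the forward-difference estimator grows from $d$ to $d^2$ (see Duchi et al., 2015; Shamir, 2017). Existing arguments therefore place the regret of our game between $\sqrt{dTK}$ and $d\sqrt{TK}$. The static one-point rate $\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ of Bakhtiari et al. (2026) does not narrow this range. Does the $\sqrt d$ improvement require two secret points?

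The answer depends on how fast the environment changes, as Table 1 shows. A kink that does not hurt the comparator must be nearly flat in its direction, and so it eventually discloses that direction. Our algorithm uses this information to pay for the variance of forward differences. The lower bounds show how long the disclosure can be delayed. A drifting comparator delays it longer than a switching one. Hence concatenating static instances, which gives the right dynamic rate for two hidden points, underestimates the rate here by a power of $d$.

| $n=T/K$ | $K$ segments | Path variation $K$ |
|---|---|---|
| $[1,d^2]$ | $T$ | $T$ |
| $[d^2,d^3]$ | $d\sqrt{TK}$ | $d\sqrt{TK}$ |
| $[d^3,d^4]$ | $d^{5/2}K$ | $d^{5/2}K+d^{4/3}T^{1/3}K^{2/3}$ † |
| $[d^4,d^{17/4}]$ | $\sqrt{dTK}$ | $d^{4/3}T^{1/3}K^{2/3}$ † |
| $[d^{17/4},d^5]$ | $\sqrt{dTK}$ | $d^{4/3}T^{1/3}K^{2/3}$ |
| $[d^5,\infty)$ | $\sqrt{dTK}$ | $\sqrt{dTK}$ |

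*Table 1: Minimax regret with one public point, up to logarithms (Corollaries 3.1 and 3.2, Theorem 4.1). Entries marked † are lower bounds, matched within $\widetilde{\mathcal O}(d^{1/10})$.*

Several ingredients have precedents. Optimistic surrogates and their curvature are central to one-point BCO (Bubeck et al., 2017; Lattimore and György, 2023). Our aggregation combines chained exponential weights (Cesa-Bianchi et al., 2017; see also Coester and Lee, 2019) with fixed share (Herbster and Warmuth, 1998). Convex losses that hide their minimizer from typical queries appear in Bakhtiari et al. (2025) and Rajaraman and Han (2026).

**Notation.** We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive absolute constants that may change between occurrences. Tildes hide powers of $\log(dT)$. We assume that $T\ge2$ and that $d$ exceeds an absolute constant.

## 2 Building Block: A Loss Estimator with Curvature

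Fix a round and drop the index $t$. Extend $f$ to a convex $1$-Lipschitz function on $\mathbb R^d$ by $x\mapsto\min_{x'\in\mathbb B}\{f(x')+|x-x'|\}$. Set $L=10\log(dT)$ and $\mu=(dT)^{-2}$.

**Exploration.** Let $(2d^2)^{-1}I\preceq\Sigma\preceq d^{-1}I$, and write $\|z\|=(z^\top\Sigma^{-1}z)^{1/2}$. Draw $s\sim N(0,\Sigma)$ and form the forward difference

$$h(s)=\frac{f(y+\mu s)-f(y)}{\mu}.$$

For $u\ne y$, we estimate $f(u)-f(y)$ by

$$\hat\ell(u)=h(s)\,\|z\|\Big(a+\frac{a^2-1}{L}\Big),\qquad z=u-y,\quad a=\frac{z^\top\Sigma^{-1}s}{\|z\|}.\tag{1}$$

We set $\hat\ell(y)=0$ and read $zz^\top/\|z\|$ as zero at $z=0$. Note that $a\sim N(0,1)$.

**Lemma 2.1.** *Let $H\succeq0$ be the Hessian at the origin of the convex function $x\mapsto\mathbb E h(x+s)$, and let $W=\operatorname{tr}(H\Sigma)$. Then $\operatorname{tr}(H\Sigma H)\le1$ and $W\le1$. For $u,u'\in\mathbb B$ and $p\ge2$,*

$$\mathbb E\hat\ell(u)=\langle\mathbb E\nabla h(s),z\rangle+\frac{z^\top Hz}{L\|z\|}\le f(u)-f(y)+\frac CT,\tag{2}$$

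$$\big(\mathbb E|\hat\ell(u)-\hat\ell(u')|^p\big)^{1/p}\le Cp^{3/2}\big(W+d^{-1/2}\big)\|u-u'\|.\tag{3}$$

*Proof.* Gaussian integration by parts gives $\mathbb E\nabla h(s)=\mathbb E[h(s)\Sigma^{-1}s]$ and

$$H=\mathbb E[\nabla h(s)s^\top]\Sigma^{-1}=\mathbb E\big[h(s)(\Sigma^{-1}ss^\top\Sigma^{-1}-\Sigma^{-1})\big].$$

Thus $Hs$ is the $L^2$ projection of $\nabla h(s)$ onto linear functions of $s$, so $\operatorname{tr}(H\Sigma H)\le\mathbb E|\nabla h(s)|^2\le1$. Convexity and $h(0)=0$ give

$$0\le\mathbb Eh(s)\le\mathbb E\langle\nabla h(s),s\rangle=W\le\mathbb E|s|\le1.$$

The same identities prove the equality in (2), and show that both sides equal $\mathbb E[(1+a/L)\langle\nabla h(s),z\rangle]$. By the subgradient inequality at $y+\mu s$,

$$D\triangleq f(u)-f(y)+2\mu|s|-\langle\nabla h(s),z\rangle\in[0,\,4+2\mu|s|].$$

Since $\mathbb Ea=\mathbb E[a|s|]=0$, we obtain

$$\mathbb E\hat\ell(u)\le f(u)-f(y)+2\mu+\mathbb E[(-1-a/L)_+D].$$

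The last term is at most $Ce^{-L^2/4}$, which proves (2).

For (3), Gaussian concentration bounds the $L^{2p}$ norm of $h(s)$ by $W+C\sqrt{p/d}$. In coordinates where $\Sigma=I$, the factor multiplying $h(s)$ in (1) is

$$\langle z,s\rangle+L^{-1}\big\langle ss^\top-I,\ zz^\top/|z|\big\rangle.$$

The map $z\mapsto zz^\top/|z|$ is $3$-Lipschitz into the Frobenius norm. So the difference of the two factors is a quadratic polynomial in $s$ with $L^2$ norm at most $C\|u-u'\|$. Its $L^{2p}$ norm is at most $Cp\|u-u'\|$ by Lemma A.1, and Hölder's inequality gives (3). ∎

**Exploitation.** The learner keeps a distribution $\pi$ on a finite space, with a candidate comparator $v\in\mathbb B$ and a filtration $\mathcal G_{-1}\subseteq\dots\subseteq\mathcal G_J$.

**Assumption 2.1.** *The field $\mathcal G_{-1}$ is trivial and $v$ is $\mathcal G_J$-measurable. Given $\mathcal G_{j-1}$, the point $v$ ranges over a set of diameter at most $2^{3-j}$.*

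Let $\bar v_j=\mathbb E_\pi[v\mid\mathcal G_j]$ and $S_j=\mathbb E_\pi(\bar v_j-\bar v_{j-1})(\bar v_j-\bar v_{j-1})^\top$. For a parameter $\Lambda\ge1$, put $\lambda_j=\max\{1,2^j/\Lambda\}$ and choose

$$y=\mathbb E_\pi v,\qquad A=\sum_{j=0}^J\lambda_jS_j+d^{-2}I,\qquad\Sigma=(A^{-1}+dI)^{-1}.\tag{4}$$

This $\Sigma$ satisfies the bounds required above. With $z=v-y$, define

$$M=\mathbb E_\pi\big[zz^\top/\|z\|\big],\qquad\Gamma=\operatorname{tr}(HM).$$

By (2), the average estimated loss of the candidates exceeds that of $y$ by $\Gamma/L$ in expectation. The next lemma shows that this surplus controls the variance caused by a kink.

**Lemma 2.2.** *Under Assumption 2.1,*

$$\sum_j2^j\,\mathbb E_\pi\|\bar v_j-\bar v_{j-1}\|^2\le C\Lambda d.\tag{5}$$

*Moreover, for every $Q\ge\Lambda$,*

$$W^2\le C\Big[\sqrt d\,\Gamma\big(1+Q^{1/2}\Lambda^{-3/2}\big)+\frac{\mathbf 1_{J>0}}{Q\Lambda}+\frac1d\Big].\tag{6}$$

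*Proof.* We have $\operatorname{tr}S_j\le64\cdot4^{-j}$ and $\sum_j2^jS_j\preceq\Lambda A$, which gives (5). Similarly, $\mathbb E_\pi zz^\top=\sum_jS_j\preceq A$ and $\mathbb E_\pi|z|^2\le1$ give $\mathbb E_\pi\|z\|^2\le2d$.

Suppose $\Sigma\preceq A_1+A_2$ with $A_1,A_2\succeq0$. The matrices $Y_i=A_i^{1/2}(A_1+A_2)^{-1}\Sigma^{1/2}$ satisfy $\sum_iY_i^\top Y_i\preceq I$ and $\sum_iA_i^{1/2}Y_i=\Sigma^{1/2}$. By Cauchy–Schwarz,

$$W=\sum_i\operatorname{tr}(\Sigma^{1/2}HA_i^{1/2}Y_i)\le\sqrt{W\operatorname{tr}(HA_1)}+\sqrt{\operatorname{tr}(H\Sigma H)\operatorname{tr}A_2}.$$

Consequently,

$$W\le\operatorname{tr}(HA_1)+2\sqrt{\operatorname{tr}A_2}.\tag{7}$$

Next fix $j$ and $\tau_j>0$, and let $E=\{\|z\|\le\tau_j\}$. Then $\pi(E^c)\le2d/\tau_j^2$. On each atom of $\mathcal G_{j-1}$, let $z^*$ be the mean of $z$ conditional on $E$, or any value of $z$ if $E$ has no mass there. Second moments are smallest about the mean, so

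$$S_j\preceq\mathbb E_\pi\operatorname{Cov}(z\mid\mathcal G_{j-1})\preceq\mathbb E_\pi(z-z^*)(z-z^*)^\top\preceq\mathbb E_\pi[zz^\top\mathbf 1_E]+B_j\preceq\tau_jM+B_j.$$

Here $B_j=\mathbb E_\pi[(z-z^*)(z-z^*)^\top\mathbf 1_{E^c}]$ has trace at most $128\cdot4^{-j}d/\tau_j^2$.

Since $\Sigma\preceq A$, we may apply (7) with

$$A_1=\sum_{2^j\le Q}\lambda_j\tau_jM,\qquad A_2=\sum_{2^j\le Q}\lambda_jB_j+\sum_{2^j>Q}\lambda_jS_j+d^{-2}I.$$

This yields

$$W\le\sum_{2^j\le Q}\Big(\lambda_j\tau_j\Gamma+\frac{C2^{-j}\sqrt{\lambda_jd}}{\tau_j}\Big)+\frac{C\,\mathbf 1_{J>0}}{\sqrt{Q\Lambda}}+\frac2{\sqrt d}.$$

Optimizing each $\tau_j$ bounds the first sum by $C(\sqrt d\,\Gamma)^{1/2}\sum_{2^j\le Q}\lambda_j^{3/4}2^{-j/2}$. The remaining sum is at most $C(1+Q^{1/4}\Lambda^{-3/4})$. Squaring proves (6). ∎

## 3 Multiscale Exponential Weights

### 3.1 Algorithm design

Let $U\subset(1-1/T)\mathbb B$ be a $2/T$-net of $\mathbb B$ with at most $(3T)^d$ points. A *chain* is a sequence $(v_0,\dots,v_J)\in U^{J+1}$ with $|v_j-v_l|\le2^{1-j}$ for all $j<l$. The prefixes of chains form a tree. At each internal node we keep a distribution $p_t(v_j\mid v_{<j})$ over its children.

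Let $\pi$ be the resulting law of a chain, and take $v=v_J$ and $\mathcal G_j=\sigma(v_0,\dots,v_j)$. Then Assumption 2.1 holds. Fine levels must follow frequent small moves, so level $j$ uses the step size $\eta_j=2^j\eta$.

> **Algorithm 1: Multiscale exponential weights**
>
> **Input:** $J$, $\Lambda$, $\eta$. Set $b=1/(2\eta(J+1))$ and let each $p_1(\cdot\mid v_{<j})$ be uniform.
>
> **For** $t=1,\dots,T$:
>
> 1. Compute $y^t$ and $\Sigma$ by (4), and announce $y^t$.
> 2. Draw $s\sim N(0,\Sigma)$. If $\mu|s|\le1/T$, probe $y^t+\mu s$ and let $\delta_j$ be $\hat\ell(\bar v_j)-\hat\ell(\bar v_{j-1})$ clipped to $[-b2^{-j},b2^{-j}]$. Otherwise probe $y^t$ and set every $\delta_j=0$.
> 3. Put $V_{J+1}=0$. For $j=J,\dots,0$, set
> $$X_j=\delta_j+V_{j+1},\qquad V_j=-\eta_j^{-1}\log\mathbb E_\pi[e^{-\eta_jX_j}\mid\mathcal G_{j-1}].$$
> 4. At every internal node, update
> $$p_{t+1}(v_j\mid v_{<j})=(1-\tfrac1T)\,p_t(v_j\mid v_{<j})\,e^{\eta_j(V_j-X_j)}+\tfrac1T\,p_1(v_j\mid v_{<j}).$$

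Both $\delta_j$ and $X_j$ are functions of $(v_0,\dots,v_j)$, and $V_0$ is a number. All probes lie in $\mathbb B$.

### 3.2 Regret analysis

We treat two settings together. In the *switching setting* we take $J=0$. In the *path setting* we take $J=\lceil\log_2T\rceil$. In both, $J+1\le L$.

**Lemma 3.1.** *There are chains $\mathbf v^t$, determined by $u^1,\dots,u^t$, with $|v^t_J-u^t|\le3/T$ and*

$$\mathbb E\sum_t\Big(V_0^t-\sum_j\delta_j^t(\mathbf v^t)\Big)\le\frac{CdKL^2}{\eta}.$$

*Proof.* Round $u^t$ to a nearest point $\tilde u^t\in U$ by a fixed rule. This adds no switches and adds at most $4$ to the path variation. In the switching setting, take $v_0^t=\tilde u^t$.

In the path setting, start with all entries equal to $\tilde u^1$. At time $t$, find the least $j$ with $|v_j-\tilde u^t|>2^{-j}$, if there is one, and reset $v_j,\dots,v_J$ to $\tilde u^t$. This maintains $|v_j^t-\tilde u^t|\le2^{-j}$, so $\mathbf v^t$ is a chain. Level $j$ triggers at most $2^j(\mathcal P_T+4)$ resets. Hence the prefix $v^t_{\le j}$ has at most $1+2^{j+1}(\mathcal P_T+4)$ constant segments.

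On a constant segment of length $m$, the update and the bound $p_t\ge1/(T|U|)$ give

$$\sum_t\eta_j(V_j^t-X_j^t)\le\sum_t\log\frac{p_{t+1}(v_j\mid v_{<j})}{(1-1/T)\,p_t(v_j\mid v_{<j})}\le\log(T|U|)+\frac{2m}T.$$

Divide by $\eta_j$, sum over segments and levels, and use $\sum_j(V_j-X_j)=V_0-\sum_j\delta_j$. ∎

**Lemma 3.2.** *In every round, $V_0\ge\sum_j\mathbb E_\pi\delta_j-C\sum_j\eta_j\mathbb E_\pi\delta_j^2$.*

*Proof.* Backward induction gives $|X_j|\le2b2^{-j}$, so $\eta_j|X_j|\le1/(J+1)$. Jensen's inequality and $e^{-x}\le1-x+x^2$ for $|x|\le1$ imply

$$\mathbb E_\pi[X_j-\eta_jX_j^2\mid\mathcal G_{j-1}]\le V_j\le\mathbb E_\pi[X_j\mid\mathcal G_{j-1}].$$

Iterating the left inequality gives $V_0\ge\sum_j\mathbb E_\pi\delta_j-\sum_j\eta_j\mathbb E_\pi X_j^2$.

The two inequalities also give $|V_j|\le(1+\frac1{J+1})\,\mathbb E_\pi[|X_j|\mid\mathcal G_{j-1}]$. By the triangle inequality in $L^2(\pi)$,

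$$(\eta_j\mathbb E_\pi X_j^2)^{1/2}\le e\sum_{l\ge j}2^{-(l-j)/2}(\eta_l\mathbb E_\pi\delta_l^2)^{1/2}.$$

Young's convolution inequality finishes the proof. ∎

**Theorem 3.1.** *If $\Lambda\ge1$ and $\eta\Lambda d^{3/2}L^3\le c$ for a sufficiently small $c$, then in either setting Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le C\Big(\frac{dKL^2}{\eta}+T\eta\Lambda+\mathbf 1_{J>0}\,\frac{T\eta^3d^4L^2}{\Lambda}\Big).$$

*Proof.* Condition on everything preceding the probe of round $t$. This fixes $f_t$ and $\mathbf v^t$.

For a fixed chain, let $\Delta_j=\hat\ell(\bar v_j)-\hat\ell(\bar v_{j-1})$. Since $\|\cdot\|\le\sqrt2\,d\,|\cdot|$, inequality (3) bounds the $L^p$ norm of $\Delta_j$ by $Cp^{3/2}d2^{-j}$. Our hypothesis gives $b\ge eCL^{3/2}d$. By Markov's inequality with $p=L$, clipping has probability at most $e^{-L}$. So does the event $\mu|s|>1/T$. Cauchy–Schwarz then gives $\sum_j|\mathbb E\delta_j-\mathbb E\Delta_j|\le C/T$.

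Since $\sum_j\Delta_j=\hat\ell(v_J)$, it follows from (2) that

$$\mathbb E\sum_j\delta_j(\mathbf v^t)\le f_t(u^t)-f_t(y^t)+\frac CT,\qquad\mathbb E\sum_j\mathbb E_\pi\delta_j\ge\frac\Gamma L-\frac CT.$$

Also $|\delta_j|\le|\Delta_j|$. Lemma 3.2, (3) and (5) therefore give

$$-\mathbb EV_0\le C\eta\Lambda(dW^2+1)-\frac\Gamma L+\frac CT.$$

By (6), for an absolute constant $C_1$ the right side is at most

$$\Big[C_1\eta d^{3/2}\big(\Lambda+\sqrt{Q/\Lambda}\big)-\frac1L\Big]\Gamma+C\eta\Lambda+\mathbf 1_{J>0}\frac{C\eta d}{Q}+\frac CT.$$

Choose $Q=\Lambda/(2C_1\eta d^{3/2}L)^2$. For small $c$ we have $Q\ge\Lambda$, and the bracket is nonpositive. Summing over $t$ and applying Lemma 3.1 proves the theorem. ∎

### 3.3 Examples: switches and path variation

For small $n=T/K$, the classical method suffices. With $s$ uniform on the unit sphere, the vector $\frac d\mu(f_t(y^t+\mu s)-f_t(y^t))s$ has norm at most $d$. It is unbiased for the gradient of the loss averaged over a ball of radius $\mu$ (Flaxman et al., 2005). Projected gradient descent on $(1-\mu)\mathbb B$ then has regret $\mathcal O(K/\eta+\eta d^2T+1)$, by the pathwise bound of Zinkevich (2003); see also Lemma 2.4 of He et al. (2025). Together with the trivial bound $2T$, this gives $\mathcal O(K\min\{n,d\sqrt n\})$ in both settings.

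**Corollary 3.1 (Switches).** $\mathfrak R_T^{\rm sw}(K)=\widetilde{\mathcal O}\big(K\min\{n,\ d\sqrt n,\ d^{5/2}+\sqrt{dn}\}\big)$.

*Proof.* For the last entry, apply Theorem 3.1 with $\Lambda=1$ and $\eta=\min\{\sqrt{d/n},\ cd^{-3/2}L^{-3}\}$. ∎

**Corollary 3.2 (Path variation).** *We have $\mathfrak R_T^{\rm path}(K)=\widetilde{\mathcal O}(Kr(n))$, where $r(n)=\min\{n,d\sqrt n\}$ for $n\le d^3$, and $r(n)$ is given below for larger $n$.*

| Range of $n$ | $r(n)$ | $\eta_*$ | $\Lambda$ |
|---|---|---|---|
| $[d^3,d^{17/4}]$ | $d^{19/10}n^{1/5}$ | $(d^{9/2}n)^{-1/5}$ | $1/(\eta_*d^{3/2})$ |
| $[d^{17/4},d^5]$ | $d^{4/3}n^{1/3}$ | $(dn)^{-1/3}$ | $\eta_*d^2$ |
| $[d^5,\infty)$ | $\sqrt{dn}$ | $\sqrt{d/n}$ | $1$ |

*Proof.* In each row, $\Lambda\ge1$ and $\eta_*\Lambda d^{3/2}\le1$. Each of $d/\eta_*$, $n\eta_*\Lambda$ and $n\eta_*^3d^4/\Lambda$ is at most $r(n)$. Apply Theorem 3.1 with $\eta=c\eta_*/L^3$. ∎

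## 4 Lower Bounds

We first construct a static instance with integer horizon $n$. We then construct a drifting instance with expected path variation at most $1$, and finally concatenate copies. Let

$$\kappa=C_0\sqrt{\log(dn)},\qquad\nu=\frac1{100\kappa},\qquad N_1=\Big\lfloor\frac{c_1d^3}{\log^2d}\Big\rfloor,$$

where $C_0$ is a large constant and $c_1$ is small in terms of $C_0$. If $n\le d^5$ and $d^2\le N\le N_1$, then the slope $\epsilon=\nu\sqrt{d/N}$ satisfies

$$\epsilon\kappa\sqrt d\le\tfrac1{100},\qquad\epsilon d\ge5\kappa.\tag{8}$$

Each instance is described as an *ideal game* with certain *failure events*. The real adversary simulates the ideal game until the first failure. It then plays zero losses and freezes the comparator, at $0$ if none has been chosen. A failure that would make a loss or comparator inadmissible is detected before that object is used.

The total failure probability will be at most $(dn)^{-6}$, and the ideal regret of a round has bounded second moment. By Cauchy–Schwarz, the two expected regrets differ by $\mathcal O(d^{-3})$, which is negligible. All conditional laws below refer to the ideal game. The *public history* includes the learner's random seed.

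### 4.1 A static instance

For $e\in\mathbb R^m$, define the support function

$$k_e(q)=\max\{\langle g,q\rangle:\ |g|\le1,\ \langle g,e\rangle\le\kappa\}.$$

It is sublinear and $1$-Lipschitz, and

$$k_e(e)\le\kappa,\qquad k_e(q)=|q|\quad\text{whenever }\langle q,e\rangle\le\kappa|q|.\tag{9}$$

For a standard Gaussian $e$, a probe thus sees an ordinary norm, although $k_e(e)$ is far below $|e|\approx\sqrt m$.

**Lemma 4.1.** *For every $n\ge1$, we have $\mathfrak R_n^{\rm sw}(1)=\widetilde\Omega\big(\min\{n,\ d\sqrt n,\ d^{5/2}+\sqrt{dn}\}\big)$.*

*Proof.* First let $n\le N_1$ and $N=\max\{n,d^2\}$. Draw $\theta\sim N(0,I)$ and set $u=\alpha\theta$, where $\alpha=1/(\kappa\sqrt d)$. Let $m_t$ be the posterior mean of $\theta$ before round $t$. After seeing $y^t$, let $\Pi$ project onto $(\alpha m_t-y^t)^\perp$, and put $e=\Pi(\theta-m_t)$. With a fresh $\xi\sim N(0,1)$, play

$$f_t(x)=(\tfrac14+\nu\xi)\,k_e(w)-\epsilon\langle e,w\rangle,\qquad w=\Pi(x-y^t).$$

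Thus $f_t(y^t)=0$. The ideal feedback replaces $k_e(w)$ by $|w|$ at the probe. It is a linear Gaussian observation of $\theta$ with design vector $\epsilon w/(\nu|w|)$, of squared norm $d/N$. If $w=0$, it carries no information. By Lemma A.2, the posterior is $N(m_t,\Xi_t)$ with $\Xi_t\preceq I$ and $\operatorname{tr}\Xi_t\ge d/2$.

Declare failure if $|\xi|>\kappa$, if $|\theta-m_t|>\kappa\sqrt d$, or if $\langle w,e\rangle>\kappa|w|$ at the probe. Each event has probability at most $(dn)^{-100}$. Without failure, $u\in\mathbb B$, the loss is convex and $1$-Lipschitz, and the ideal feedback is correct by (9).

At $x=u$ we have $w=\alpha e$. Since $\operatorname{tr}(\Pi\Xi_t)\ge d/10$, (8) and (9) give

$$-\mathbb Ef_t(u)\ge\alpha\big(\epsilon\,\mathbb E\operatorname{tr}(\Pi\Xi_t)-\kappa/4\big)\ge\alpha\epsilon d/20.\tag{10}$$

The total is at least $c\kappa^{-2}\min\{n,d\sqrt n\}$. For $n>N_1$, the instance of horizon $N_1$ followed by zero losses gives $cd^{5/2}/\log^2d$.

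It remains to obtain $\sqrt{dn}$ for $n\ge d$, by the standard linear construction (compare Duchi et al., 2015). Keep $u=\alpha\theta$, draw a fresh $\xi\sim N(0,I)$ in each round, and play

$$f_t(x)=\nu\big\langle\xi/\sqrt d-(\theta-m_t)/\sqrt n,\ x-y^t\big\rangle.$$

Declare failure if $|\xi|$ or $|\theta-m_t|$ exceeds $\kappa\sqrt d$. The design vectors have squared norm at most $d/n$, so again $\operatorname{tr}\Xi_t\ge d/2$. Each round contributes at least $\alpha\nu d/(2\sqrt n)$. ∎

### 4.2 A drifting instance

We now play many small copies of the static instance, one per *phase*. Moving to each new minimizer would cost too much path variation. Instead, the comparator carries a large hidden vector from which future minimizers are split off. A shear along one extra coordinate prevents the kink from charging the comparator for this vector. The learner can gradually learn the shear, but it never learns the sign of the comparator's extra coordinate.

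**Lemma 4.2.** *If $d^{7/2}\le n\le d^5$, then $\mathfrak R_n^{\rm path}(1)=\widetilde\Omega(d^{4/3}n^{1/3})$.*

*Proof.* Write $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{d-1}$. Fix a phase length $N\in[d^2,N_1]$, to be chosen at the end. With a small constant $c_0$, set

$$\epsilon=\nu\sqrt{d/N},\qquad\beta=\frac{c_0}{\kappa^2\sqrt N},\qquad\alpha=\frac{\beta}{2\sqrt d}.$$

Draw one uniform sign $\sigma$ for the whole game, and group the phases into blocks of $d$.

Each phase starts with public vectors $b^+,b^-$, a public matrix $\Xi$, and hidden vectors $\theta,\phi\in\mathbb R^{d-1}$. We maintain the following invariant at the start of each phase.

> **(I)** Given the public history, $\sigma,\theta,\phi$ are independent, $\sigma$ is uniform, and $\theta,\phi\sim N(0,\Xi)$. Moreover, $0\prec\Xi\preceq I$ and $\operatorname{tr}\Xi^{-1}\le6d$.

A block starts with $b^\pm=0$, $\Xi=I$ and fresh $\theta,\phi$. Put $R=\sqrt{\operatorname{tr}\Xi}\in[\sqrt{d/7},\sqrt d]$ and $\omega=R\phi/|\phi|$. The comparator during the phase is

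$$u=\big(\sigma/2,\ \ b^\sigma+\alpha\theta+\sigma\beta\omega/2\big).$$

*Step 1: losses and feedback.* Let $m_t$ be the posterior mean of $\theta$. Given $y=y^t$, let $\Pi$ project onto the orthogonal complement of the two vectors $b^\pm+\alpha m_t-\bar y$. Put

$$e=\Pi(\theta-m_t),\qquad s_0=x_0-y_0,\qquad w=\Pi(\bar x-\bar y),\qquad q=w-\beta s_0\Pi\omega.$$

With fresh independent standard Gaussians $\xi,\xi'$, play

$$f_t(x)=(\tfrac14+\nu\xi)k_e(q)-\epsilon\langle e,w\rangle+\nu\xi'\big(s_0+\beta\langle\omega,w\rangle\big)+\tfrac14\operatorname{sign}(y_0)s_0.\tag{11}$$

Declare failure if $\max\{|\xi|,|\xi'|\}>\kappa$, if $|\theta-m_t|>\kappa\sqrt d$, or if $\langle q,e\rangle>\kappa|q|$ at the probe. Otherwise $f_t$ is convex and $1$-Lipschitz, and $k_e(q)=|q|$ at the probe.

If $(s_0,w)=0$, the feedback is zero. In all other cases we use homogeneity to normalize $s_0^2+|w|^2=1$. With $|q|$ in place of $k_e(q)$, the noise in (11) is Gaussian. The cross terms in its variance cancel, leaving $\nu^2/2+D$, where

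$$D=\nu^2\big(\tfrac12+\beta^2s_0^2|\Pi\omega|^2+\beta^2\langle\omega,w\rangle^2\big).$$

After the probe, the adversary uses auxiliary randomness to split this noise into two independent parts. It adds to the public history the two messages

$$o\sim N\big(-\epsilon\langle e,w\rangle,\ \nu^2/2\big),\qquad o'\sim N\big(|q|/4,\ D\big).$$

The ideal feedback is $o+o'$ plus the known last term of (11).

We make one further modification. Define the public numbers

$$\rho=(|w|^2+\beta^2R^2s_0^2)^{1/2},\qquad D_0=\nu^2(\tfrac12+\beta^2R^2s_0^2).$$

Call the round *typical* if $\big||\phi|-R\big|\le\kappa$ and the projection of $\phi$ onto $\operatorname{span}(w)+\ker\Pi$ has norm at most $\kappa$. In an atypical round, declare failure and draw $o'$ from $N(\rho/4,D_0)$ instead.

*Step 2: regret.* Given the public history, the law of $o$ involves only $\theta$, and that of $o'$ only $\phi$. Hence $\sigma,\theta,\phi$ remain conditionally independent throughout the phase, and $\sigma$ remains uniform.

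The design vectors of $o$ have squared norm at most $2d/N$. By Lemma A.2, the posterior of $\theta$ is $N(m_t,\Xi_t)$ with $\Xi_t\preceq I$ and

$$\operatorname{tr}(\Pi\Xi_t)\ge\frac{(d-1)^2}{8d}-2\ge\frac d{10}.$$

In particular, each failure listed after (11) has probability at most $(dn)^{-100}$.

At $x=u$ we have

$$s_0=\sigma/2-y_0,\qquad w=\alpha e+\sigma\beta\Pi\omega/2,\qquad q=\alpha e+\beta y_0\Pi\omega.$$

So $k_e(q)\le\alpha\kappa+\beta R|y_0|$. Terms linear in $\sigma$ have mean zero, and $\beta R\le1$. As in (10),

$$-\mathbb Ef_t(u)\ge\alpha\Big(\frac{\epsilon d}{10}-\frac\kappa4\Big)+\frac{1-\beta R}4\,\mathbb E|y_0|\ge\frac{\alpha\epsilon d}{20}\ge\frac{cd}{\kappa^3N}.\tag{12}$$

*Step 3: the posterior of $\phi$ is almost Gaussian.* In a typical round, $R/|\phi|=1+\mathcal O(\kappa/\sqrt d)$ and $|D/D_0-1|\le C\beta^2\kappa^2$. Also

$$|q|^2-\rho^2=-2\beta s_0\langle\omega,w\rangle-\beta^2s_0^2|\omega-\Pi\omega|^2.$$

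Since $|w|\le\rho$ and $\beta R|s_0|\le\rho$, this gives $\big||q|-\rho\big|\le C\beta\kappa|s_0|$. Substituting into the identity $2\rho(|q|-\rho)=|q|^2-\rho^2-(|q|-\rho)^2$ yields

$$|q|=\rho-\beta s_0\langle\phi,w\rangle/\rho+\mathcal O(\beta\kappa^2/\sqrt d).\tag{13}$$

Condition on the public history at the start of the phase. Let $P$ be the joint law of $\theta$, $\phi$ and the transcript of the phase. Define $P_0$ and $P_1$ by replacing the law of every message $o'$ by, respectively,

$$N(\rho/4,\ D_0)\qquad\text{and}\qquad N\big((\rho-\beta s_0\langle\phi,w\rangle/\rho)/4,\ D_0\big).$$

By Lemma A.3, the conditional $\chi^2$-divergence of $P$ from $P_0$ is at most $C\beta^2\kappa^4=Cc_0^2/N$ in each round. It is zero in atypical rounds. For small $c_0$ we get $\mathbb E_{P_0}(dP/dP_0)^2\le2$, so $P(E)\le\sqrt{2P_0(E)}$ for every event $E$.

Under $P_0$, the vector $\phi$ is independent of $\theta$ and of the transcript. By Gaussian concentration, each round is therefore atypical with $P$-probability at most $(dn)^{-100}$. In the same way,

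$$P(\langle g,\phi\rangle>\kappa)\le(dn)^{-100}\tag{14}$$

for every unit vector $g$ determined by $\theta$ and the transcript.

By (13) and Lemma A.3, a typical round contributes at most $C(\beta^2\kappa^6/d+\beta^4\kappa^4)\le C\kappa^2/(dN)$ to $\mathrm{KL}(P\|P_1)$. An atypical round contributes at most $|\phi|^2/N$. Hence

$$\mathrm{KL}(P\|P_1)\le C\kappa^2/d.\tag{15}$$

At the end of the phase, make $\theta$ public. Under $P_1$, the messages $o'$ are linear Gaussian observations with design vectors of squared norm at most $1/N$. By Lemma A.2, the $P_1$-posterior of $\phi$ is Gaussian, with a public covariance $\Xi_+\preceq\Xi$ such that

$$\operatorname{tr}\Xi_+^{-1}\le\operatorname{tr}\Xi^{-1}+1,\qquad\operatorname{tr}\Xi_+\ge\operatorname{tr}\Xi-1.\tag{16}$$

By the chain rule, (15) bounds the expected divergence of the $P$-posterior from this Gaussian. Let $\bar\phi$ be the $P$-posterior mean. Apply Talagrand's inequality (Lemma A.3), and note that matching means can only reduce the quadratic cost of a coupling. The adversary can then draw a vector $Z$ that is $N(0,\Xi_+)$ given the public history and $\sigma$, with

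$$\phi=\bar\phi+Z+r,\qquad\mathbb E|r|^2\le C\kappa^2/d.\tag{17}$$

*Step 4: the next phase.* Set

$$\Xi'=\frac{\Xi_+}{1+1/d},\qquad b'^{\pm}=b^\pm+\alpha\theta\pm\beta\bar\phi/2.$$

Draw $(\theta',\phi')$ from $N(0,\Xi')^{\otimes2}$ conditioned on $\phi'+\sigma\theta'/\sqrt d=Z$. For either value of $\sigma$, the vector $Z$ has exactly the law of this linear combination. So, given the public history, $(\theta',\phi')$ has law $N(0,\Xi')^{\otimes2}$ and is independent of $\sigma$. By (16), the trace of the inverse covariance stays below $2d(1+1/d)^d\le6d$ throughout a block. This restores (I).

Put $\Delta=\bar\phi+\sigma\theta'/\sqrt d$, so that $\phi=\phi'+\Delta+r$. Declare failure unless

$$|\bar\phi|\le2\kappa,\qquad|\theta'|\le\kappa\sqrt d,\qquad|\langle\Delta,\phi'\rangle|\le\kappa|\Delta|,\qquad\big||\phi'|-R'\big|\le\kappa.$$

For the first condition, (14) with $g=\bar\phi/|\bar\phi|$ gives

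$$\mathbb E(|\bar\phi|-\kappa)_+\le\mathbb E(\langle g,\phi\rangle-\kappa)_+\le\sqrt d\,(dn)^{-50}.$$

The others are Gaussian tail bounds, since $\phi'$ is conditionally independent of $\Delta$. All failures together have probability at most $(dn)^{-6}$. Without failure, $|b^\pm|\le2d\beta\kappa\le2c_0/\kappa$, so $u\in\mathbb B$.

*Step 5: path variation.* Between consecutive phases of a block, the comparator moves by exactly $\frac\beta2|\omega-\omega'-\Delta|$. With $\lambda=R/|\phi|$ and $\lambda'=R'/|\phi'|$,

$$\omega-\omega'-\Delta=(\lambda-\lambda')\phi'+(\lambda-1)\Delta+\lambda r.$$

Without failure, $|\Delta|\le3\kappa$ and $|\lambda-1|\le C\kappa/\sqrt d$. By (16), $|R-R'|\le2/R$. Expanding $|\phi'+\Delta|^2$ now gives

$$|\lambda-\lambda'|\,|\phi'|\le|R-R'|+\lambda\big||\phi|-|\phi'|\big|\le C\kappa^2/\sqrt d+2|r|.$$

By (17), the expected movement is at most $C\beta\kappa^2/\sqrt d$ per completed phase.

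Restarting after a complete block costs at most the movement within that block plus $2\beta\sqrt d$. Since a block has $d$ phases, this changes only the constant. Therefore

$$\mathbb E\mathcal P_n\le\frac nN\cdot\frac{C\beta\kappa^2}{\sqrt d}\le\frac{C_2\,n}{\sqrt d\,N^{3/2}}$$

for an absolute constant $C_2\ge1$.

Choose $N=\lceil(C_2n)^{2/3}d^{-1/3}\rceil\ge d^2$, so that $\mathbb E\mathcal P_n\le1$. We have $N\le N_1$ whenever $n\le cd^5/\log^3d$. In that range, (12) gives regret at least $cd^{4/3}n^{1/3}/\log^{3/2}d$. For the remaining $n\le d^5$, use the largest admissible horizon and pad with zero losses. ∎

### 4.3 Concatenation

**Theorem 4.1.** *For $1\le K\le T$ and $n=T/K$,*

$$\mathfrak R_T^{\rm sw}(K)=\widetilde\Omega\big(K\min\{n,\ d\sqrt n,\ d^{5/2}+\sqrt{dn}\}\big),$$

$$\mathfrak R_T^{\rm path}(K)=\widetilde\Omega\big(K\min\{n,\ d\sqrt n,\ d^{5/2}+d^{4/3}n^{1/3}+\sqrt{dn}\}\big).$$

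*Proof.* Play $k=\max\{1,\lfloor K/3\rfloor\}\ge K/6$ independent instances of horizon $\lfloor n\rfloor$, followed by zero losses. Copies of the instance in Lemma 4.1 give at most $k$ segments. Copies from either lemma give expected path variation at most $k+2(k-1)\le K$. Conditional on the earlier copies, the lemmas apply to the next one, so the regrets add. Outside $[d^{7/2},d^5]$, the term $d^{4/3}n^{1/3}$ is at most $d^{5/2}+\sqrt{dn}$. ∎

Comparing with Corollaries 3.1 and 3.2 proves Table 1. In the remaining window, the ratio of the two rates is largest at $n=d^{7/2}$, where it is of order $d^{1/10}$.

**Remark 4.1.** He et al. (2025) charge the average loss of the two points. Our probes lie within $1/T$ of $y^t$, so all our upper bounds hold for that regret too. So does Lemma 4.1, because there the probe has nonnegative expected loss and the comparator is drawn before play. The switching rate is thus the same under both conventions. Lemma 4.2 relies on two features of our definition: only the public point is charged, and the comparator may be chosen during play under an expected budget.

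## 5 Conclusion

With one public point, the rate $d\sqrt{TK}$ is optimal up to logarithms for $d^2\le T/K\le d^3$. The rate $\sqrt{dTK}$ returns at $T/K\approx d^4$ for switching comparators and at $T/K\approx d^5$ for drifting ones. The exact path rate for $d^3<T/K<d^{17/4}$ remains open. Algorithm 1 requires $K$ as input and takes time exponential in $d$. It is also open whether an efficient parameter-free method attains these rates, and what the rates are on the simplex and the cross-polytope.

## Appendix: Technical Lemmas

**Lemma A.1** (Gaussian concentration and hypercontractivity; Ledoux, 2001; Janson, 1997). *Let $X$ be Gaussian with covariance at most $\tau^2I$. If $F$ is $1$-Lipschitz, then $\operatorname{Var}F(X)\le\tau^2$ and $\Pr(|F(X)-\mathbb EF(X)|>t)\le2e^{-t^2/(2\tau^2)}$. If $F$ is a polynomial of degree at most two and $p\ge2$, then $\|F(X)\|_{L^p}\le(p-1)\|F(X)\|_{L^2}$.*

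**Lemma A.2.** *Let $\theta\sim N(0,\Xi)$ in $\mathbb R^m$ with $0\prec\Xi\preceq I$. Observe $\langle h_t,\theta\rangle+\zeta_t$, where the $\zeta_t$ are independent standard Gaussians. Each design vector $h_t$ may depend on earlier observations and on side information independent of $\theta$ and $(\zeta_t)$. If $\sum_t|h_t|^2\le S$, then the posterior is Gaussian with a covariance $\Xi_+\preceq\Xi$ satisfying*

$$\operatorname{tr}\Xi_+^{-1}\le\operatorname{tr}\Xi^{-1}+S,\qquad\operatorname{tr}\Xi_+\ge\max\Big\{\frac{m^2}{\operatorname{tr}\Xi^{-1}+S},\ \operatorname{tr}\Xi-S\Big\}.$$

*Proof.* Bayes' rule gives a Gaussian posterior with $\Xi_+^{-1}=\Xi^{-1}+\sum_th_th_t^\top$. By Cauchy–Schwarz, $\operatorname{tr}\Xi_+\operatorname{tr}\Xi_+^{-1}\ge m^2$. By the Sherman–Morrison formula, observation $t$ lowers the trace by at most $|h_t|^2$. ∎

**Lemma A.3.** *(i) If $|a|\le1$ and $|b|\le1/2$, then the KL and $\chi^2$ divergences of $N(a,1+b)$ from $N(0,1)$ are at most $C(a^2+b^2)$.*

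*(ii) If $\gamma$ is Gaussian with covariance at most $I$, then any law $\gamma'$ has a coupling $(X,Y)$ with $\gamma$ such that $\mathbb E|X-Y|^2\le2\,\mathrm{KL}(\gamma'\|\gamma)$.*

*Proof.* For (i), we have $\mathrm{KL}\le\chi^2=(1-b^2)^{-1/2}e^{a^2/(1-b)}-1$. Part (ii) is the inequality of Talagrand (1996) for the standard Gaussian, followed by an affine contraction. ∎
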